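# A SHORT PROOF OF HOÀNG TỤY'S ABSTRACT MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## Introduction.

Hoàng Tụy [9] derived Pontryagin's maximum principle from a single multiplier rule, his Theorem 1. The rule concerns a constraint $G(x)\in M$, where $M$ is any closed convex cone in $R^k$. The mapping $G$ is continuous and has a derivative, possibly nonlinear, at only one point, and the set of controls is only approximately convex. The proof in [9] uses four lemmas, set-valued approximations and Kakutani's theorem.

Short proofs of related results fall mainly into two groups. Those in the first group use a fixed point theorem to *solve* the constraints. This is the method of Halkin [7] and of Michel [12], whose proof was extended by Blot [2] and Yilmaz [14]. The proof in [14] covers linear derivatives and finitely many equations and inequalities. It discards the inactive constraints, treats equations and inequalities separately, and estimates remainders uniformly to obtain a self-mapping. In control theory this work is done by a directional open mapping theorem [13] or an inverse function lemma [1]. The second group consists of penalty arguments [11], [3], [6] and reductions to the smooth Lagrange rule [4]. These need continuously differentiable data, and so do not give Tụy's theorem.

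This note proves that theorem in full without solving any constraint $G(x)\in M$. If a slightly shifted constraint has no solution, then the unit vector pointing from the value of the constraint towards $M$ is always defined. We apply Brouwer's theorem to this unit vector. It lies in the unit ball automatically, so no estimate is needed to obtain a self-mapping. There is also no covering lemma, no set-valued mapping and no splitting of the cone. The derivative of $G$ is used in one limiting direction only, so its continuity, which is assumed in [9], can be dropped.

The two ingredients are old. The normalized residual is the approximate multiplier of the penalty method, and our last step resembles that of Haeser and Santos [6, Theorem 2]. Applying Brouwer's theorem to a normalized vector field is the classical proof of the acute angle lemma [10, Ch. 1]. The contribution here is their combination, which I have not found elsewhere.

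Section 1 contains the complete proof. Sections 2 and 3 recover the applications in [9], with the hypotheses made precise in Remarks 2.1 and 3.1. Section 2 verifies the assumptions for differential equations, condensing the contraction argument of [9] and the switching construction of [5], [8], [9]. Section 3 obtains the three maximum principles of [9] together, by the familiar device of making the endpoints independent variables.

## 1. The abstract multiplier rule.

Let $A$ be an open subset of a Banach space $X$, let $C$ be a subset of a normed space $Q$, and let $M\subset R^k$ be a closed convex cone. Given $K:A\times Q\to X$ and $G:A\to R^k$, fix a solution $(\bar x,\bar q)$ of
$$(x,q)\in A\times C,\qquad K(x,q)=0,\qquad G(x)\in M. \tag{1}$$
Square brackets denote convex hulls, and $M^*=\{u:\langle u,y\rangle\ge0\text{ for all }y\in M\}$. The assumptions are those of [9], without the continuity of $G'$.

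**(I)** For each finite-dimensional affine subspace $L\ni\bar q$, the restriction of $K$ to $A\times L$ is Fréchet differentiable at $(\bar x,\bar q)$, and the partial derivative $\bar K_x:X\to X$ is bijective.

**(II)** There are a convex set $V\subset Q$ having $\bar q$ as an internal point, and a continuous $H:V\to A$, such that $H(\bar q)=\bar x$ and $K(H(q),q)=0$ on $V$.

**(III)** There is a convex set $C'\subset Q$ containing $0$ with the following property. For each $S=[q^0,\dots,q^k]\subset C'$ (repetitions allowed), each sufficiently small $\varepsilon>0$ and each $\eta>0$, some continuous $\xi:S\to C\cap V$ satisfies $\|\xi(q)-\bar q-\varepsilon q\|<\varepsilon\eta$ on $S$.

**(IV)** $G$ is continuous and has an *$M$-derivative* $G':X\to R^k$ at $\bar x$. This means that $G'$ is *$M$-convex*, that is, $G'(\sum t_iz^i)\in\sum t_iG'(z^i)+M$ for all convex combinations, and that for each $z\in X$
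$$G(\bar x+\varepsilon z')\in G(\bar x)+\varepsilon G'(z)+o(\varepsilon)+M\qquad(\varepsilon\downarrow0,\ z'\to z). \tag{2}$$

The partial derivatives with respect to $q$ in (I) agree wherever two of them are defined, so they form one linear mapping $\bar K_q:Q\to X$. The operator $\bar K_x^{-1}$ is bounded because $X$ is complete. Put
$$T=-\bar K_x^{-1}\bar K_q,\qquad D=\{x\in A: K(x,q)=0\text{ for some }q\in C\}.$$
The system (1) is called *critical* if $0\notin\operatorname{int}(G(D)-M)$.

**THEOREM 1.** *If* (I)–(IV) *hold and* (1) *is critical, then some nonzero $\Lambda\in M^*$ satisfies*
$$\langle\Lambda,G(\bar x)\rangle=0,\qquad \langle\Lambda,G'(Tq)\rangle\le0\quad\text{for all }q\in C'.$$

We use Brouwer's theorem: a continuous mapping of the closed unit ball $B\subset R^k$ into itself has a fixed point. We also use the nearest point $\Pi v$ of $M$ to a vector $v$. For $v\notin M$ the unit vector $\nu(v)=(\Pi v-v)/|\Pi v-v|$ depends continuously on $v$, and
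$$\nu(v)\in M^*,\qquad \langle\nu(v),v\rangle<0. \tag{3}$$
Indeed, $\langle\Pi v-v,y-\Pi v\rangle\ge0$ for all $y\in M$. Taking $y\in\Pi v+M$ gives the first relation, and taking $y=0$ gives the second.

*Proof of Theorem 1.* Write $b=G(\bar x)$ and $g=G'\circ T$. Since $g$ is $M$-convex, the set
$$E=g(C')+Rb-M$$
is convex, where $Rb$ denotes the real multiples of $b$. If $0\notin\operatorname{int}E$, some nonzero linear form $\Lambda$ is nonpositive on $E$. It has all the required properties, because $Rb-M$ is a cone.

Suppose instead that $0\in\operatorname{int}E$. Take a simplex $[y^0,\dots,y^k]\subset E$ containing a ball $rB$ with $r>0$. Choose $q^i\in C'$ with $y^i\in g(q^i)+Rb-M$, and let $S=[q^0,\dots,q^k]$. For $u\in B$ put $q(u)=\sum t_iq^i$, where the $t_i$ are the barycentric coordinates of $ru$. By $M$-convexity,
$$ru\in g(q(u))+Rb-M\qquad(u\in B). \tag{4}$$

*Variations.* For small $\varepsilon$ the compact set $\bar q+\varepsilon S$ lies in $V$. Uniformly for $q\in S$, the difference $d=H(\bar q+\varepsilon q)-\bar x$ tends to $0$, and (I) turns $K(\bar x+d,\bar q+\varepsilon q)=0$ into $d=\varepsilon Tq+o(\|d\|+\varepsilon)$. Hence $\|d\|=O(\varepsilon)$ and $d=\varepsilon Tq+o(\varepsilon)$.

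For each such $\varepsilon$, compactness and the continuity of $H$ let us take $\eta$ in (III) so small that $\|H(\xi(q))-H(\bar q+\varepsilon q)\|\le\varepsilon^2$ on $S$. Then $x_\varepsilon(u)=H(\xi(q(u)))$ is a continuous mapping $B\to D$, and
$$x_\varepsilon(u)=\bar x+\varepsilon Tq(u)+o(\varepsilon)\quad\text{uniformly on }B. \tag{5}$$

*The fixed point.* By criticality there is $w_\varepsilon\notin G(D)-M$ with $|w_\varepsilon|\le\varepsilon^2$. Thus
$$u\mapsto\nu\big(G(x_\varepsilon(u))-w_\varepsilon\big)$$
is defined and continuous on all of $B$, and it has a fixed point $u_\varepsilon$. By (3), $u_\varepsilon$ is a unit vector in $M^*$ and
$$\langle u_\varepsilon,G(x_\varepsilon(u_\varepsilon))\rangle\le\varepsilon^2. \tag{6}$$

*The limit.* Let $\varepsilon\to0$ along a sequence for which $u_\varepsilon$ converges, say to the unit vector $u\in M^*$. By (5) we may use (2) with $z=Tq(u)$, and (6) becomes
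$$\langle u_\varepsilon,b\rangle+\varepsilon\langle u_\varepsilon,g(q(u))\rangle\le o(\varepsilon).$$
The first term is nonnegative, since $b\in M$. Therefore $\langle u,b\rangle=0$ and $\langle u,g(q(u))\rangle\le0$. The scalar product of (4) with $u$ now gives $r\le0$, a contradiction. Q.E.D.

**Remark 1.1.** The use of Brouwer's theorem is unavoidable, in the sense that Theorem 1 implies it. Take $X=Q=A=V=C'=R^k$, $K(x,q)=x-q$, $G(x)=x$, $M=\{0\}$ and $\bar x=\bar q=0$. Let $C$ be $R^k$ with the points $a/j$ removed, where $a\ne0$ and $j=1,2,\dots$ This system is critical and has no multiplier. Suppose a ball could be retracted onto its boundary. Doing so in small disjoint balls centred at the points $a/j$ would give continuous mappings $R^k\to C$ arbitrarily close to the identity. Then (I)–(IV) would all hold, contrary to Theorem 1.

## 2. Families of differential equations.

Let $\Omega\subset R^n$ be bounded and open. Let $\mathcal B$ be the space of mappings $f(\sigma,t):\bar\Omega\times[0,1]\to R^n$ that are continuously differentiable in $\sigma$, measurable in $t$, and satisfy
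$$\|f\|_1=\int_0^1\sup_{\sigma\in\Omega}\big(|f(\sigma,t)|+|f_\sigma(\sigma,t)|\big)\,dt<\infty.$$
Mappings that agree for almost all $t$ are identified. As in [9], the space $Q=R^n\times\mathcal B$ of pairs $q=(\omega,f)$ carries the weaker norm $|\omega|+\|f\|$, where
$$\|f\|=\sup_{\sigma,t',t''}\Big|\int_{t'}^{t''}f(\sigma,t)\,dt\Big|.$$
Let $X$ be the space of continuous curves $[0,1]\to R^n$ with the maximum norm, and let $A$ consist of the curves lying in $\Omega$. Given $F\subset\mathcal B$, put $C=\Omega\times F$ and
$$K(x,q)(t)=x(t)-\omega-\int_0^tf(x(s),s)\,ds.$$
Fix $\bar x\in A$ and $\bar q=(\bar\omega,\bar f)\in C$ with $K(\bar x,\bar q)=0$. For $\alpha>0$ the convex set
$$V_\alpha=\{(\omega,f):|\omega-\bar\omega|\le\alpha,\ \|f-\bar f\|_1\le\alpha\} \tag{7}$$
has $\bar q$ as an internal point.

The family $F$ is *quasiconvex* if (III) holds for all $k$ and $\alpha$, with $V=V_\alpha$ and $C'=[C]-\bar q$. It is *convex-under-switching* if, for all $f^1,f^2\in F$ and $\tau\in(0,1)$, it contains the mapping equal to $f^1$ for $t\le\tau$ and to $f^2$ for $t>\tau$.

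**THEOREM 2.** *For every $F$, condition* (I) *holds, and* (II) *holds with $V=V_\alpha$ for small $\alpha$. If $F$ is convex-under-switching, then it is quasiconvex, so* (III) *holds too.*

*Proof.* **I.** Put $a(t)=\bar f_\sigma(\bar x(t),t)$ and define
$$(\bar K_xy)(t)=y(t)-\int_0^ta(s)y(s)\,ds,\qquad \bar K_q(\omega,f)(t)=-\omega-\int_0^tf(\bar x(s),s)\,ds. \tag{8}$$
The operator $\bar K_x$ is inverted by its Neumann series, since the $j$-th power of the integral operator has norm at most $(\int_0^1|a|)^j/j!$. By dominated convergence,
$$\kappa(\rho)=\int_0^1\sup_{|v|\le\rho}|\bar f_\sigma(\bar x(t)+v,t)-a(t)|\,dt\to0\qquad(\rho\to0).$$
For small $\rho$, and $x,x'$ in the closed ball $U_\rho\subset A$ of radius $\rho$ about $\bar x$, the mean value inequality gives
$$\|K(x,q)-K(x',q)-\bar K_x(x-x')\|\le\big(\kappa(\rho)+\|f-\bar f\|_1\big)\|x-x'\|. \tag{9}$$
Take $x'=\bar x$ and note that $K(\bar x,q)=\bar K_q(q-\bar q)$. Since all norms on a finite-dimensional space are equivalent, (I) follows.

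**II.** Let $c=\|\bar K_x^{-1}\|$. Choose $\rho$ and $\alpha$ with $c(\kappa(\rho)+\alpha)\le\frac12$ and $4c\alpha\le\rho$. For $q\in V_\alpha$, the mapping $x\mapsto x-\bar K_x^{-1}K(x,q)$ has Lipschitz constant $\frac12$ on $U_\rho$ by (9), and it moves $\bar x$ by at most $2c\alpha\le\rho/2$. It therefore has a unique fixed point $H(q)\in U_\rho$. Clearly $K(H(q),q)=0$ and $H(\bar q)=\bar x$.

To prove continuity at $q$, approximate $x=H(q)$ uniformly, within a small $\delta>0$, by a step function with $\ell$ steps. Replacing $x$ by this function in the integral of $f'-f$ shows that, for $q'=(\omega',f')\in V_\alpha$,
$$\|H(q')-H(q)\|\le2c\|K(x,q')-K(x,q)\|\le2c\big(|\omega'-\omega|+\ell\|f'-f\|+2\alpha\delta\big).$$
Let $q'\to q$ and then $\delta\to0$.

**III.** Let $S\subset[C]-\bar q$ be a polytope. Triangulate it, write each vertex as a convex combination of points of $C-\bar q$, and interpolate the weights linearly. This gives $(\omega^i,f^i)\in C$ and continuous weights $\mu_i\ge0$, with sum $1$, such that
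$$q=\sum_{i=1}^h\mu_i(q)\big((\omega^i,f^i)-\bar q\big)\qquad(q=(\omega,f)\in S).$$
For $0<\varepsilon<1$ put $f^0=\bar f$, $\beta_0=1-\varepsilon$ and $\beta_i=\varepsilon\mu_i(q)$, so that $\bar f+\varepsilon f=\sum_{i=0}^h\beta_if^i$.

Divide $[0,1]$ into $\ell$ equal cells, and divide each cell into consecutive pieces in the proportions $\beta_0,\dots,\beta_h$. Let $\chi_i$ be the indicator of the union of the $i$-th pieces, and set
$$\xi(q)=\Big(\bar\omega+\varepsilon\omega,\ \sum_{i=0}^h\chi_if^i\Big).$$
The second component belongs to $F$, and it equals $\bar f$ outside a set of times of measure $\varepsilon$. By absolute continuity of the integral, $\xi$ is continuous, and it takes values in $C\cap V_\alpha$ when $\varepsilon$ is below a bound independent of $\ell$.

It remains to show that $\|(\chi_i-\beta_i)f^i\|\to0$ as $\ell\to\infty$, uniformly in $q$. The linear mappings
$$\varphi\mapsto\int_{t'}^{t''}(\chi_i-\beta_i)\varphi\,dt$$
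have norm at most $1$ on $L^1$, and their values on indicators of intervals are at most $2/\ell$ in modulus. Since step functions are dense, they tend to $0$ uniformly in $q,t',t''$ and uniformly for $\varphi$ in any compact subset of $L^1$. The set $\{f^i(\sigma,\cdot):\sigma\in\bar\Omega\}$ is compact in $L^1$, being a continuous image of $\bar\Omega$ by dominated convergence. Q.E.D.

**Remark 2.1.** In (7) the supremum over $\sigma$ is inside the integral. Formula (17) of [9] is printed with a bound for each fixed $\sigma$, but it is then used along curves. The distinction does not affect convex-under-switching families. For general quasiconvex families the printed version would make the maximum principle false, as the following example shows.

Minimize $x(1)$ subject to $x(0)=0$, with $\Omega=(-2,2)$. Let $F$ consist of all smooth $f$ having no trajectory with $x(0)=0$ and $x(1)<1$. Then $\bar f=1$, $\bar x(t)=t$ is optimal. Let $\varphi$ be a smooth bump function with $\varphi(0)=1$. For any smooth $f$, the function
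$$1+\varepsilon f(\sigma,t)\big(1-\varphi((\sigma-t)/w)\big)$$
equals $1$ along $\bar x$, so it lies in $F$. It is within $O(\varepsilon w)$ of $1+\varepsilon f$ in the norm $\|\cdot\|$, and its integrals in (17) for fixed $\sigma$ are $O(\varepsilon)$ uniformly in $w$. Thus $F$ is quasiconvex in the printed sense. The maximum principle would require $\int_0^1f(t,t)\,dt\ge1$ for all $f\in F$. But $f=2t+t^2-\sigma$ has the trajectory $t^2$, so it belongs to $F$, and its integral is $5/6$.

## 3. Application to optimal control problems.

We keep the notation of section 2, so that $D$ is the set of trajectories of the family $F$. Let $Z=\Omega\times\Omega\times(0,1)\times(0,1)$, with points $e=(\sigma_0,\sigma_1,t_0,t_1)$. Let $p=(p_0,\dots,p_m):Z\to R^{m+1}$ be continuous, let $N\subset R^m$ be a closed convex cone, and put $M_0=(-\infty,0]\times N$. The problem is to minimize $p_0(e)$ subject to
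$$x\in D,\qquad e=(x(t_0),x(t_1),t_0,t_1)\in Z,\qquad (p_1(e),\dots,p_m(e))\in N.$$
In the *fixed-time* problem the times are $\bar t_0=0$ and $\bar t_1=1$. The variables $t_0,t_1$ and all terms containing $\bar f_0,\bar f_1$ are then deleted from the statement and proof below.

**THEOREM 3.** *Let $F$ be quasiconvex, and let $\bar x$, $\bar e=(\bar x(\bar t_0),\bar x(\bar t_1),\bar t_0,\bar t_1)$ be optimal. Suppose that $p$ has an $M_0$-derivative $p'$ at $\bar e$ with $p'(0)=0$. If the times are free, suppose also that $\bar x$ has derivatives $\bar f_0,\bar f_1$ at $\bar t_0,\bar t_1$. Then there are a nonzero $\Lambda=(\lambda_0,\dots,\lambda_m)$ and an absolutely continuous row vector $\psi$ such that*
$$\lambda_0\le0,\qquad(\lambda_1,\dots,\lambda_m)\in N^*,\qquad\sum_{i=1}^m\lambda_ip_i(\bar e)=0, \tag{10}$$
$$\dot\psi(t)=-\psi(t)\bar f_\sigma(\bar x(t),t)\quad\text{almost everywhere}, \tag{11}$$
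$$\int_{\bar t_0}^{\bar t_1}\psi(t)\bar f(\bar x(t),t)\,dt=\max_{f\in F}\int_{\bar t_0}^{\bar t_1}\psi(t)f(\bar x(t),t)\,dt, \tag{12}$$
$$\Lambda p'(e)\le\psi(\bar t_1)(\sigma_1-t_1\bar f_1)-\psi(\bar t_0)(\sigma_0-t_0\bar f_0)\quad\text{for all }e\in R^{2n+2}. \tag{13}$$

*Proof.* Take $(x,e)\in A\times Z$ as the state, $(q,e')\in C\times Z$ as the control, and $(K(x,q),\,e-e')=0$ as the equation. Theorem 2 and quasiconvexity give (I)–(III) for this system. Indeed, replace $V$ by its product with a small ball about $\bar e$, replace $C'$ by $C'\times R^{2n+2}$, and use the mappings $(H(q),e')$ and $(\xi(q),\bar e+\varepsilon e)$. The operator $T$ becomes $(q,e)\mapsto(Tq,e)$.

Put $M=M_0\times\{0\}\times\{0\}$ and
$$G(x,e)=\big(p(e)-(p_0(\bar e),0,\dots,0),\ \ x(t_0)-\sigma_0,\ \ x(t_1)-\sigma_1\big).$$
This mapping is continuous. As $\varepsilon\downarrow0$, $y'\to y$ in $X$ and $t'\to t_j$, we have
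$$(\bar x+\varepsilon y')(\bar t_j+\varepsilon t')=\bar x(\bar t_j)+\varepsilon\big(y(\bar t_j)+t_j\bar f_j\big)+o(\varepsilon).$$
So (IV) holds, and $G'(y,e)$ has the components $p'(e)$ and $y(\bar t_j)+t_j\bar f_j-\sigma_j$ for $j=0,1$. The system is critical, because optimality excludes every point $(-\delta,0,\dots,0)$ with $\delta>0$ from $G(D\times Z)-M$.

Theorem 1 gives $(\Lambda,\pi_0,\pi_1)\ne0$ satisfying (10) and
$$\Lambda p'(e)+\sum_{j=0,1}\pi_j\big(y(\bar t_j)+t_j\bar f_j-\sigma_j\big)\le0\qquad(y\in TC',\ e\in R^{2n+2}). \tag{14}$$
Here $\Lambda\ne0$, since otherwise varying $\sigma_0,\sigma_1$ would force $\pi_0=\pi_1=0$.

Let $\psi$ solve (11) with $\psi(\bar t_1)=\pi_1$. For $(\omega,f)\in\Omega\times F$, formula (8) shows that $y=T(\omega-\bar\omega,f-\bar f)$ solves
$$\dot y=ay+(f-\bar f)(\bar x(t),t),\qquad y(0)=\omega-\bar\omega.$$
Hence $\frac{d}{dt}(\psi y)=\psi\,(f-\bar f)(\bar x(t),t)$, and (14) with $e=0$ reads
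$$\big(\pi_0+\psi(\bar t_0)\big)y(\bar t_0)+\int_{\bar t_0}^{\bar t_1}\psi(t)(f-\bar f)(\bar x(t),t)\,dt\le0.$$
When $f=\bar f$ and $\omega$ runs through $\Omega$, the vector $y(\bar t_0)$ covers a neighbourhood of $0$. Therefore $\pi_0=-\psi(\bar t_0)$, and the inequality reduces to (12). Finally, (14) with $y=0$ is (13). Q.E.D.

**Remark 3.1.** If $p$ is differentiable at $\bar e$ and $p'$ is its derivative, both sides of (13) are linear and hence equal. This gives
$$\psi(\bar t_0)=-\Lambda\bar p_{\sigma_0},\quad\psi(\bar t_1)=\Lambda\bar p_{\sigma_1},\quad\psi(\bar t_0)\bar f_0=\Lambda\bar p_{t_0},\quad\psi(\bar t_1)\bar f_1=-\Lambda\bar p_{t_1},$$
which are the transversality conditions of Theorems 3 and 4 of [9]. In general (13) is the subgradient condition of Theorem 5 of [9], obtained here without a second separation argument. The $(\{0\}\times N)$-derivative assumed in that theorem is in particular an $M_0$-derivative. Two of our hypotheses are partly implicit in [9]: the continuity of $p$ enters there through (IV), and the differentiability of $\bar x$ at free end times enters through the definition $\bar f_j=\dot{\bar x}(\bar t_j)$.

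## REFERENCES

[1] E. R. Avakov, G. G. Magaril-Il'yaev. *Schauder's fixed point theorem and Pontryagin maximum principle.* Izv. RAN. Ser. Mat. 88, no. 6 (2024), 3–22.

[2] J. Blot. *On the multiplier rules.* Optimization 65 (2016), 947–955.

[3] J. Brinkhuis, V. Protasov. *A new proof of the Lagrange multiplier rule.* Oper. Res. Lett. 44 (2016), 400–402.

[4] A. V. Dmitruk, N. P. Osmolovskii. *On the proof of Pontryagin's maximum principle by means of needle variations.* J. Math. Sci. 218 (2016), 581–598.

[5] R. V. Gamkrelidze, G. L. Kharatishvili. *Extremal problems in linear topological spaces.* Izv. Akad. Nauk SSSR. Ser. Mat. 33 (1969), 781–839.

[6] G. Haeser, D. O. dos Santos. *A simple proof of existence of Lagrange multipliers.* arXiv:2402.05335.

[7] H. Halkin. *Implicit functions and optimization problems without continuous differentiability of the data.* SIAM J. Control 12 (1974).

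[8] H. Halkin, L. W. Neustadt. *Control as programming in general normed linear spaces.* Lecture Notes in Operations Research and Mathematical Economics 11. Springer, 1969, 23–41.

[9] Hoàng Tụy. *On the foundation of the maximum principle.* Acta Math. Vietnam. 1, no. 1 (1976).

[10] J.-L. Lions. *Quelques méthodes de résolution des problèmes aux limites non linéaires.* Dunod, Paris, 1969.

[11] E. J. McShane. *The Lagrange multiplier rule.* Amer. Math. Monthly 80 (1973), 922–925.

[12] P. Michel. *Cours de mathématiques pour économistes.* 2nd ed. Economica, Paris, 1989.

[13] M. Motta, F. Rampazzo. *An abstract maximum principle for constrained minimum problems.* arXiv:2310.09845.

[14] H. Yilmaz. *A generalization of multiplier rules for infinite-dimensional optimization problems.* arXiv:2001.07480.
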